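\documentclass[12pt]{article} \textwidth=16.2cm \textheight=21cm
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\def\F{\mathcal F}

\begin{document}

\title{On the Exact Disturbance Margin of LS-based Self-tuning Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least-squares (LS) based self-tuning regulator is stable under white noise, yet arbitrarily small deterministic disturbances can destabilize it. This paper finds the exact boundary when both are present. We consider regulation of a scalar minimum-phase plant with unit delay and known input gain. The noise is i.i.d.\ with mean zero, variance $\sigma^2$, a bounded density and a moment of order greater than two. The unmodified regulator is shown to be almost surely stable under every causal disturbance of average power less than $\kappa\sigma^2$. Here $\kappa$ is a weighted squared $H^2$ distance from the minimum variance controller to the stable controllers of lower order. If the regressor contains no past input, then $\kappa=\infty$. Otherwise some causal disturbance of power at most $\kappa\sigma^2$, with no restriction on its amplitude, destabilizes the loop almost surely.
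\end{abstract}

\section{Introduction}
Guo and Chen \cite{GC} proved that the minimum-phase system
$$A(z)y_{t+1}=B(z)u_t+w_{t+1},$$
where $z$ is the backward shift and $B(0)$ is known, is stabilized with probability one by the LS-based self-tuning regulator (STR) of \cite{AW} when $\{w_t\}$ is white noise. Convergence rates were obtained in \cite{G}, and an unknown gain has recently been treated, under a coprimeness condition, in \cite{Liu}. Deterministic disturbances lead to the opposite conclusion. For the system
$$y_{t+1}=\theta y_t+u_t+w_{t+1},$$
Xu and Li \cite{XL} constructed arbitrarily small disturbances under which the LS estimate and the ratio $\sum y_i^2/\sum w_i^2$ are both unbounded. A real plant is exposed to some random noise and also to disturbances that obey no stochastic model. How large may these disturbances be before the STR fails?

Robust adaptive control has approached this question in two ways. One is to change the algorithm. Egardt \cite{E} showed that bounded disturbances can destabilize an adaptive loop and that confining the estimates is a remedy. Praly, Lin and Kumar \cite{PLK} obtained mean-square stability under general disturbances from a modified LS algorithm that uses prior information on the plant. The other way is to supply excitation, whose absence is a known cause of bursts \cite{An}. Closest in spirit to this paper is \cite{NA}, where a continuous-time model reference scheme is shown to remain bounded if the excitation of its reference dominates the disturbance. Neither approach covers the unmodified STR with zero reference, whose excitation is produced inside the loop and can be suppressed by the disturbance.

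We answer the question for $w_t=\epsilon_t+d_t$, where $\epsilon_t$ is i.i.d.\ noise of variance $\sigma^2$ with a bounded density (Assumption \ref{a2}) and $d_t$ depends on the past in an arbitrary way. The critical average power of $d_t$ is exactly $\kappa\sigma^2$, and $\kappa$ is the optimal value of a model reduction problem for the minimum variance controller. Below this level the STR is almost surely stable. At this level, if it is finite, both kinds of divergence found in \cite{XL} can be forced with probability one. For the model of \cite{XL} we have $\kappa=\infty$, so any amount of such noise protects the loop from every bounded causal disturbance. At the other extreme, $\kappa=0$ as soon as both orders of the plant are overestimated.

\section{Main Results}
Let $p\ge1$, $q\ge0$ and $n=p+q$. The plant is
\begin{equation}\label{model}
y_{t+1}=\theta^T\phi_t+u_t+w_{t+1},\qquad w_{t+1}=\epsilon_{t+1}+d_{t+1},\qquad t\ge0,
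\end{equation}
where $\phi_t=(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q})^T$ and $\theta\in\mathbb R^n$ is unknown. For any vector $\vartheta=(a_1,\dots,a_p,b_1,\dots,b_q)^T$, write
$$P_\vartheta(z)=\sum_{j=1}^pa_jz^{j-1},\qquad Q_\vartheta(z)=1+\sum_{j=1}^qb_jz^j .$$
Thus $A=1-zP_\theta$ and $B=Q_\theta$. A polynomial is called stable if it has no zero in $|z|\le1$.

\begin{ass}\label{a1}
The polynomial $B$ is stable.
\end{ass}

\begin{ass}\label{a2}
The sequence $\{\epsilon_t\}$ is i.i.d.\ and adapted to a filtration $\{\F_t\}$, and $\epsilon_{t+1}$ is independent of $\F_t$. It has mean zero, variance $\sigma^2>0$, a bounded density and a finite moment of some order greater than two.
\end{ass}

A disturbance $d$ is \emph{causal} if each $d_{t+1}$ is $\F_t$-measurable. Its \emph{power} is
$$\mathcal P(d)\triangleq\varlimsup_{t\to\infty}\frac1t\sum_{i=1}^td_i^2 .$$
The STR consists of the LS algorithm and the certainty equivalence law:
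\begin{gather*}
\theta_{t+1}=\theta_t+R_{t+1}^{-1}\phi_t(y_{t+1}-u_t-\theta_t^T\phi_t),\qquad R_{t+1}=R_t+\phi_t\phi_t^T,\\
u_t=-\theta_t^T\phi_t .
\end{gather*}
The deterministic initial values $\theta_0$, $\phi_0$ and $R_0>0$ are arbitrary. With $\tilde\theta_t\triangleq\theta-\theta_t$, the closed loop is $y_{t+1}=\tilde\theta_t^T\phi_t+w_{t+1}$.

The minimum variance controller for $d=0$ is $u=-(P_\theta/Q_\theta)y$. Let $\|\cdot\|_2$ be the $L^2$ norm for normalized arc length on the unit circle, and define
\begin{equation}\label{kappa}
\kappa\triangleq\inf\left\{\Big\|B\Big(\frac{P_\theta}{Q_\theta}-\frac PQ\Big)\Big\|_2^2:\ \deg P\le p-2,\ \deg Q\le q-1,\ Q\text{ stable}\right\}.
\end{equation}
The polynomials are real and $\deg0=-\infty$. If $q=0$, the set is empty and $\kappa=\infty$.

\begin{thm}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold and let $d$ be causal. Almost surely on the event $\{\mathcal P(d)<\kappa\sigma^2\}$,\\
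(i) $\sup_t|\tilde\theta_t|<\infty$ and $\varliminf_{t\to\infty}\lambda_{\min}(R_t)/t>0$;\\
(ii) $\sum_{i=1}^t(y_i^2+u_i^2)=O(t)$ and $\varlimsup_{t\to\infty}\sum_{i=1}^ty_i^2\big/\sum_{i=1}^tw_i^2<\infty$.
\end{thm}

\begin{thm}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold and let $q\ge1$. For any initial values there is a causal disturbance $d$ such that, almost surely, $\mathcal P(d)\le\kappa\sigma^2$ and\\
(i) $\varlimsup_{t\to\infty}|\tilde\theta_t|=\infty$;\\
(ii) $\varlimsup_{t\to\infty}t^{-1}\sum_{i=1}^ty_i^2=\varlimsup_{t\to\infty}\sum_{i=1}^ty_i^2\big/\sum_{i=1}^tw_i^2=\infty$.
\end{thm}

\begin{rem}
Let $q\ge1$ and $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^T$. The infimum in \eqref{kappa} is attained (see Lemma \ref{path}). Hence $\kappa>0$ exactly when $P_\theta,Q_\theta$ are coprime and $(a_p,b_q)\ne0$. This is the identifiability condition under which the logarithm law of \cite{G} is proved. For example,
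$$\kappa=a_1^2\quad\text{if }p=1,\qquad \kappa=\frac{(a_2-a_1b_1)^2}{1+b_1^2}\quad\text{if }p=2,\ q=1 .$$
\end{rem}

\begin{rem}
Theorem \ref{t1} covers every causal disturbance with $\sup_t|d_t|<\sigma\sqrt\kappa$. The disturbance of Theorem \ref{t2} contains rare large impulses. So the margin is exact for disturbances limited in power, and we do not determine whether it increases when their amplitude must also be bounded.
\end{rem}

\section{Proof of Theorem \ref{t1}}
We show through five lemmas that suppressing the excitation costs power at least $\kappa\sigma^2$. The main obstacle is that an unexcited estimate might be very large, with an unstable controller pole hidden by a zero. Lemmas \ref{res} and \ref{pole} show that the noise exposes such a pole.

Dividing all signals by $\sigma$ and $R_0$ by $\sigma^2$, we take $\sigma=1$ from now on. In this section $d$ is causal and all statements hold almost surely on $\{\mathcal P(d)<\infty\}$. The letter $c$ denotes deterministic exponents, which may increase from line to line.

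Put $\ell_t=\phi_t^TR_t^{-1}\phi_t$ and $g_t=R_{t+1}^{-1}\phi_t=R_t^{-1}\phi_t/(1+\ell_t)$, and write $|v|_R^2=v^TRv$. Note that $1+\ell_t=\det R_{t+1}/\det R_t$. Since the prediction error equals $y_{t+1}$, the standard LS identity reads, for every $\vartheta$,
\begin{equation}\label{energy}
|\theta_t-\vartheta|_{R_t}^2+\sum_{i=0}^{t-1}\frac{y_{i+1}^2}{1+\ell_i}
=|\theta_0-\vartheta|_{R_0}^2+\sum_{i=0}^{t-1}(y_{i+1}-u_i-\vartheta^T\phi_i)^2 .
\end{equation}
By the martingale strong law,
\begin{equation}\label{wpower}
\sum_{i=1}^tw_i^2=t+\sum_{i=1}^td_i^2+o(t),
\end{equation}
so both sides of \eqref{energy} are $O(t)$ for $\vartheta=\theta$. Assumption \ref{a1} gives constants $K_0$ and $\rho\in(0,1)$ with
\begin{equation}\label{mp}
|\phi_t|^2\le K_0\rho^t+K_0\sum_{i=1}^t\rho^{t-i}(y_i^2+w_i^2).
\end{equation}
Finally, let $\bar f$ bound the density of $\epsilon_1$. Since $y_{t+1}-\epsilon_{t+1}$ is $\F_t$-measurable, successive conditioning shows that, for every $\F_s$-measurable function $F\ge0$ on $\mathbb R^N$,
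\begin{equation}\label{dens}
\mathbb E[F(y_{s+1},\dots,y_{s+N})\mid\F_s]\le\bar f^N\int_{\mathbb R^N}F .
\end{equation}

\begin{lem}\label{basic}
(i) $\tr R_t+|\theta_t|\le t^c$ for all large $t$, and hence $\sum_{i<t}\log(1+\ell_i)=O(\log t)$.\\
(ii) If $\{\theta_t\}$ is bounded, then $\sum_{i\le t}|\phi_i|^2=O(t)$.\\
(iii) $\varliminf_{t\to\infty} t^{-1}\sum_{i<t}y_{i+1}^2/(1+\ell_i)\ge1$.
\end{lem}

\begin{proof}
Fix $t$ and numbers $1\le a\le W$, and put $S_i=aI+\sum_{j<i}\phi_j\phi_j^T$. Suppose that $\sum_{i\le t}w_i^2\le W$ and $|\tilde\theta_i|_{S_i}^2\le W$ for $i<t$. Set
\begin{gather*}
h_i=\phi_i^TS_i^{-1}\phi_i,\qquad \Delta=\sum_{i<t}\log(1+h_i)=\log\det(S_t/a),\\
Y_i=\max\{W,y_1^2,\dots,y_i^2\},\qquad X=1+W^{-1}\sum_{i=1}^ty_i^2 .
\end{gather*}
We have $y_{i+1}^2\le2w_{i+1}^2+2Wh_i\le2W(1+h_i)$. By \eqref{mp}, there is a constant $K_1\ge4$ such that $\Lambda=K_1W/a$ satisfies
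$$y_{i+1}^2\le\Lambda Y_i,\qquad \Delta\le n\log(\Lambda X).$$

Suppose $Y_t>\Lambda^kW$. For $1\le j\le k$, the first $i$ with $y_{i+1}^2>\Lambda^jW$ has $y_{i+1}^2\le\Lambda^{j+1}W$. These $k$ indices are therefore distinct, and the $j$th has $1+h_i\ge\Lambda^{j/2}$. Thus $\Delta\ge\frac14k^2\log\Lambda$, which gives $Y_t\le W\Lambda e^{2\sqrt{\Delta\log\Lambda}}$. At most $2\Delta$ indices have $h_i>1$, and the other $h_i$ sum to at most $2\Delta$. Hence
$$X\le3+4\Delta+2\Delta Y_t/W\le6(1+\Delta)\Lambda e^{2\sqrt{\Delta\log\Lambda}} .$$
Taking logarithms and using $\Delta\le n\log(\Lambda X)$, we get $X\le\Lambda^c$, with $c$ depending only on $n$.

By \eqref{energy}, $|\theta_t|=O(\sqrt t)$, and we may always take $a=1$ and $W=O(t)$. If $\{\theta_t\}$ is bounded, we may take $a=t$ and $W=O(t)$. With \eqref{mp}, this proves (i) and (ii).

For (iii), put $x_i=y_i-\epsilon_i$. The sums $\sum_{i<t}(x_{i+1}^2+2x_{i+1}\epsilon_{i+1})/(1+\ell_i)$ are bounded below, by the martingale strong law. Also $\sum_{i<t}\epsilon_{i+1}^2\ell_i/(1+\ell_i)=o(t)$, by (i) and H\"older's inequality.
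\end{proof}

We identify $v\in\mathbb C^n$ with the pair of polynomials $(\alpha,\beta)$, $\deg\alpha<p$, $\deg\beta<q$, for which $v^T\phi_t=\alpha(z)y_t+\beta(z)u_{t-1}$.

For the next two lemmas let $q\ge1$. For $\phi=(\xi_1,\dots,\xi_p,\xi'_1,\dots,\xi'_q)^T$, define
$$M_\vartheta\phi=(0,\xi_1,\dots,\xi_{p-1},-\vartheta^T\phi,\xi'_1,\dots,\xi'_{q-1})^T .$$
With $e_j$ the coordinate vectors, the regulator is driven by the outputs through
\begin{equation}\label{state}
\phi_{t+1}=M_{\theta_t}\phi_t+y_{t+1}e_1,\qquad\theta_{t+1}=\theta_t+y_{t+1}g_t .
\end{equation}
The \emph{poles} of $\vartheta=(a_1,\dots,a_p,b_1,\dots,b_q)^T$ are the $q$ zeros of $Q^*_\vartheta(\mu)=\mu^qQ_\vartheta(1/\mu)$. With $b_0=1$, define the amplitude
$$m(\mu;\vartheta,\phi)=\sum_{1\le i\le j\le p}a_j\xi_i\mu^{p-1+i-j}-\sum_{0\le j<i\le q}b_j\xi'_i\mu^{p-1+i-j}.$$
Then $m(0;\vartheta,\phi)=a_p\xi_1$, while at a nonzero pole
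\begin{equation}\label{alt}
\mu^{1-p}m(\mu;\vartheta,\phi)=\sum_{1\le i\le j\le p}a_j\xi_i\mu^{i-j}+\sum_{1\le i\le j\le q}b_j\xi'_i\mu^{i-j}.
\end{equation}
Substitution in these formulas shows that, at every pole,
\begin{equation}\label{eig}
m(\mu;\vartheta,M_\vartheta\phi)=\mu\,m(\mu;\vartheta,\phi).
\end{equation}
Let $\Res_t$ be the product of $m(\mu;\theta_t,\phi_t)$ over the poles of $\theta_t$. It is a polynomial in $(\theta_t,\phi_t)$.

\begin{lem}\label{res}
$|\Res_t|\ge t^{-c}$ for all large $t$.
\end{lem}

\begin{proof}
Put $N=n+1$. Start \eqref{state} from any real state $(\theta_s,\phi_s,R_s)$ with $R_s>0$, and regard $y_{s+1},\dots,y_{s+N}$ as variables. We first claim that $\Res_{s+N}$ is not identically zero.

Choose real values of these variables that are algebraically independent over the field $\mathbb F_s$ generated by the entries of the state. Let $\mathbb F_j=\mathbb F_s(y_{s+1},\dots,y_j)$. Say that $\mu$ is \emph{hidden} at time $j$ if it is a pole of $\theta_j$ with $m(\mu;\theta_j,\phi_j)=0$.

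Suppose that $\mu$ is hidden at time $j+1$, where $s<j<s+N$. Write $y=y_{j+1}$ and $g_j=(\alpha,\beta)$, and put $\alpha^*(\mu)=\mu^{p-1}\alpha(1/\mu)$, $\beta^*(\mu)=\mu^{q-1}\beta(1/\mu)$. By \eqref{state},
\begin{equation}\label{hid}
Q^*_{\theta_j}(\mu)+y\beta^*(\mu)=0,\qquad
m(\mu;\theta_j,M_{\theta_j}\phi_j)+y\,m_1(\mu)+y^2\alpha^*(\mu)=0,
\end{equation}
where $m_1$ is a polynomial over $\mathbb F_j$. Moreover $e_1^Tg_j\ne0$, because $e_1^TR_j^{-1}\phi_j$ is affine in $y_j$ over $\mathbb F_{j-1}$ with positive slope.

If $\mu$ were transcendental over $\mathbb F_j$, then $\beta^*\ne0$, and the second equation in \eqref{hid} would hold identically in $\mu$ with $y=-Q^*_{\theta_j}(\mu)/\beta^*(\mu)$. Let $\mu\to\infty$ in that identity. Then $y\to\infty$, and by \eqref{alt} its left side times $\mu^{1-p}$ equals $y^2(e_1^Tg_j+o(1))$, a contradiction.

So $\mu$ is algebraic over $\mathbb F_j$, and each coefficient of a power of $y$ in \eqref{hid} vanishes. Thus $\mu$ is a pole of $\theta_j$ and $\alpha^*(\mu)=\beta^*(\mu)=0$. It follows that $\mu$ is hidden at time $j$ too. For $\mu\ne0$ this is \eqref{eig}. For $\mu=0$ we have $e_p^T\theta_{j+1}=e_p^Tg_j=0$, so $e_p^T\theta_j=0$.

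If $\Res_{s+N}=0$, backward induction now gives a number $\mu$, algebraic over $\mathbb F_{s+1}$, with $E^TR_j^{-1}\phi_j=0$ for $s<j\le s+n$. Here $E$ has the two columns
$$(\mu^{p-1},\dots,1,0,\dots,0)^T,\qquad(0,\dots,0,\mu^{q-1},\dots,1)^T .$$
By the recursion for $R_j$, the matrix $V=R_j^{-1}E$ is the same for all these $j$, and $V^T\phi_j=0$. Let $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ be its columns. Eliminating $u$ gives $(\alpha_1\beta_2-\alpha_2\beta_1)(z)y_{s+n}=0$. This is a linear relation among $y_{s+2},\dots,y_{s+n}$ with coefficients algebraic over $\mathbb F_{s+1}$, so $\alpha_1\beta_2=\alpha_2\beta_1$. Reversing the polynomials and evaluating at $\bar\mu$, we obtain $\det(\bar E^TR_{s+1}^{-1}E)=0$. This is impossible because $E$ has rank two, and the claim is proved.

To make the claim quantitative, write $R_s=R_0+UU^T$ with $U$ square. Then $\Res_{s+N}=\Pi/\Sigma$, where $\Pi$ and $\Sigma$ are fixed polynomials in $(\theta_s,\phi_s,U,y_{s+1},\dots,y_{s+N})$ and $\Sigma$ has no real zero. We use two known facts.
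\begin{itemize}
\item A real polynomial without real zeros has modulus at least $C^{-1}(1+|x|)^{-C}$ for some $C$ \cite{H}.
\item Let a polynomial of degree at most $k$ in $N$ variables have coefficient norm at least $\delta$. For $T\ge1$, its modulus is at most $\varepsilon$ on a subset of $[-T,T]^N$ of volume at most $C_{k,N}T^N(\varepsilon/\delta)^{1/k}$ \cite{CW}.
\end{itemize}
By the claim, the first fact applies to the sum of squares of the coefficients of $\Pi$ as a polynomial in the outputs. On the $\F_s$-measurable event where the state is bounded by $s^c$, this sum is at least a fixed negative power of $s$. By the second fact and \eqref{dens}, for $c'$ large the probability that the state and the $N$ outputs are bounded by $s^c$ while $|\Pi|\le s^{-c'}$ is $O(s^{-2})$. The Borel--Cantelli lemma and Lemma \ref{basic}(i), which also bounds $|\Sigma|$ by a power of $s$, finish the proof.
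\end{proof}

The next proof compares the expansion of an unstable mode with the precision available to cancel it, an idea familiar from data-rate theorems \cite{NE}.

\begin{lem}\label{pole}
For each integer $K$ there is a number $K'$ such that the following holds for all large $s$, with $L=\lceil\log^2s\rceil$. If $\ell_i\le s^{-1/2}$ for $s\le i<s+L$ and $\sum_{i=s+1}^{s+L}y_i^2\le KL$, then all poles of $\theta_s$ have modulus at most $K'$.
\end{lem}

\begin{proof}
Let $K'>2q+4$. Suppose that the hypotheses hold and some pole has modulus greater than $K'$. Choose an $\F_s$-measurable radius $\varrho\in[K'-2q-2,K']$ such that all poles of $\theta_s$ are at distance at least $1$ from the circle $|\mu|=\varrho$. Then $|Q^*_{\theta_s}|\ge1$ on that circle. Hence, for complex $\vartheta$ within a distance of $\theta_s$ depending only on $K'$ and $q$, the function
$$Z(\vartheta,\phi)=\prod_{\text{poles }\mu\text{ of }\vartheta,\ |\mu|>\varrho}m(\mu;\vartheta,\phi)$$
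is holomorphic, and the product is not empty.

In the window we have $|g_i|=O(s^{-1/4})$ and $|\theta_i-\theta_s|=O(Ls^{-1/4})$, with deterministic constants. So for large $s$ we can define $Z_i=Z(\theta_i,\phi_i)$ and the holomorphic functions
$$F_i(y)=Z(\theta_i+yg_i,\,M_{\theta_i}\phi_i+ye_1),\qquad|y|\le s^{1/5}.$$
By \eqref{state} and \eqref{eig}, $Z_{i+1}=F_i(y_{i+1})$ and $|F_i(0)|\ge\varrho|Z_i|$. By Lemmas \ref{basic} and \ref{res}, it suffices to consider the event $\mathcal E_s$ on which, in addition, $|F_i|\le s^c$ and $s^{-c}\le|Z_i|\le s^c$ throughout the window. Here $c$ does not depend on $K'$.

Let $T_i$ be the Taylor polynomial of $F_i$ at $0$ of degree $k=\lceil12c\rceil$. For large $s$, Cauchy's estimates give $|F_i-T_i|\le s^{-c}$ on $|y|\le\sqrt{KL}$. Thus $|T_i(y_{i+1})|\le2|Z_{i+1}|$ on $\mathcal E_s$, and
\begin{equation}\label{prod}
\prod_{i=s}^{s+L-1}\Big|\frac{T_i(y_{i+1})}{T_i(0)}\Big|\le(2/\varrho)^Ls^{2c}.
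\end{equation}
Set $T_i\equiv1$ once one of the conditions defining $\mathcal E_s$ has been seen to fail. Then $T_i$ is $\F_i$-measurable and $T_i(0)\ne0$.

The polynomial $T_i/T_i(0)$ is a product of at most $k$ factors $1-y/\zeta$, and $|1-y/\zeta|^{-1}\le1+|y|/|y-\zeta|$. With $\nu=1/(2k)$, H\"older's inequality therefore gives
$$\int_{\mathbb R}|T_i(y)/T_i(0)|^{-\nu}e^{-y^2}dy\le C_k .$$
By \eqref{dens}, the product of the $L$ variables $|T_i(y_{i+1})/T_i(0)|^{-\nu}e^{-y_{i+1}^2}$ has mean at most $(\bar fC_k)^L$. Markov's inequality and \eqref{prod} yield
$$\mathbb P(\mathcal E_s)\le\big(\bar fC_ke^K(2/\varrho_0)^\nu\big)^Ls^{2c\nu},\qquad\varrho_0=K'-2q-2 .$$
This is summable when $K'$ is large, and the Borel--Cantelli lemma applies.
\end{proof}

We return to $q\ge0$.

\begin{lem}\label{good}
Suppose that real unit vectors $v=v(t)=(\alpha,\beta)$ satisfy $v^TR_tv=o(t)$ along a sequence $t\to\infty$. Then there are times $s=s(t)\in[t/3,t/2]$ such that $\theta_s$ and $\phi_s$ are bounded and $\alpha Q_{\theta_s}-z\beta P_{\theta_s}\to0$.
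\end{lem}

\begin{proof}
Put $L'=\lceil\log^2t\rceil$. By Lemma \ref{basic}(i), only $O(\sqrt t\log t)$ indices $i<t$ have $\ell_i>t^{-1/2}$. Discard the $o(t)$ times $s\in[t/3,t/2]$ that lie within $3L'$ of such an index. Let $I$ be the union of the intervals $[s,s+L']$ over the remaining $s$.

By \eqref{energy}, the sum of $y_{i+1}^2$ over $i<t$ with $\ell_i\le1$ is $O(t)$. In \eqref{mp}, the terms more than $L'$ steps old contribute $O(\rho^{L'}t^c)=o(1)$. Hence $\sum_{i\in I}|\phi_i|^2=O(t)$. By averaging, there is an integer $K$ such that at least $t/12$ of the remaining $s$ satisfy
$$\sum_{i=s+1}^{s+L'}y_i^2\le K\log^2s,\qquad\max_{s\le i\le s+2n}|\phi_i|\le K,\qquad\max_{s\le i\le s+2n}|v^T\phi_i|=o(1).$$

Let $H_s=(y_{s+n+i-j})_{0\le i,j<n}$. Its determinant is a nonzero polynomial in $y_{s+1},\dots,y_{s+2n-1}$. By \eqref{dens}, for a small $\delta=\delta(K)>0$, the event that these outputs are bounded by $K$ and $|\det H_s|<\delta$ has conditional probability at most $1/100$ given $\F_s$. The martingale strong law, applied in each residue class modulo $2n$, shows that such $s$ have upper density at most $1/100$. So we can choose $s$ as above with $H_s^{-1}$ bounded.

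Write $P=P_{\theta_s}$ and $Q=Q_{\theta_s}$. The polynomial $Q$ is bounded, by Lemma \ref{pole} if $q\ge1$ and trivially otherwise. For $s\le i\le s+2n$,
$$Q(z)u_i+P(z)y_i=(\theta_s-\theta_i)^T\phi_i=o(1).$$
Hence $P(z)y_i=O(1)$ for $s+n\le i<s+2n$, and $P$ is bounded because $H_s^{-1}$ is. For the same $i$,
$$(\alpha Q-z\beta P)y_i=Q\,(v^T\phi_i)-z\beta\,(Qu_i+Py_i)=o(1).$$
A second use of $H_s^{-1}$ gives the conclusion.
\end{proof}

\begin{lem}\label{cost}
If $\varliminf_{t\to\infty}\lambda_{\min}(R_t)/t=0$, then $q\ge1$ and $\mathcal P(d)\ge\kappa$.
\end{lem}

\begin{proof}
Take the times $s$ of Lemma \ref{good}. Pass to a subsequence on which $(\alpha,\beta)$ and $(P,Q)=(P_{\theta_s},Q_{\theta_s})$ converge. Write the limit of $zP/Q$ in lowest terms as $\alpha_0/\beta_0$, with $\beta_0(0)=1$ and $\alpha_0(0)=0$. Then
$$(\alpha,\beta)\to h\,(\alpha_0,\beta_0)$$
for a polynomial $h\ne0$. In particular $\deg\alpha_0<p$ and $\deg\beta_0<q$, so $q\ge1$. Put $D_0=A\beta_0+B\alpha_0$, and note that $D_0(0)=1$.

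Let $\mathcal K$ be the space of real pairs $(a,b)$ with $\deg a<p$ and $\deg b<q$. A dimension count gives the following fact.
\begin{itemize}
\item[(S)] If $X\ne0$, $\deg X\le q$ and $\deg Y\le p$, then $\{aX+bY:(a,b)\in\mathcal K\}$ consists of all multiples of $\gcd(X,Y)$ of degree less than $\max\{p+\deg X,\,q+\deg Y\}$.
\end{itemize}

\emph{Step 1: the normal equations.} Choose an annulus about the unit circle whose closure contains neither $0$, nor a zero of $B$, nor a zero of $hD_0$ off the circle. Let $\mathcal A$ be the Banach algebra of bounded holomorphic functions on it with real Laurent coefficients.

Replace the sequences $y$ and $zu$ by zero after time $s$ and before the initial data. Regard them as elements of $\ell^2(\mathbb Z)$, with the inner product divided by $s$. For $a,b\in\mathcal A$, write $[a,b]=ay+bzu$, and put
$$w=[A,-B],\qquad r=[1-zP,-Q].$$
These are the disturbance sequence and the LS residual on $[1,s]$, apart from a bounded number of bounded end terms. The LS normal equations are $\sum_{i=0}^{s-1}\phi_ir_{i+1}=R_0(\theta_s-\theta_0)$. Together with \eqref{energy}, \eqref{wpower} and Lemma \ref{basic}(iii), they give
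\begin{gather}
\|[\alpha,\beta]\|\to0,\qquad\langle r,z[v']\rangle\to0\quad\text{for bounded }v'\in\mathcal K,\label{normal}\\
1-o(1)\le\|r\|^2\le\|w\|^2+o(1)\le1+\mathcal P(d)+o(1).\label{rw}
\end{gather}

\emph{Step 2: further orthogonality relations.} Define $\pi(a,b)=a\beta_0-b\alpha_0$. We claim that
\begin{equation}\label{star}
v_s\to v_\infty\text{ in }\mathcal A^2\ \text{ and }\ \pi(v_\infty)=0\quad\Longrightarrow\quad\langle r,[v_s]\rangle\to0 .
\end{equation}
This requires care because $\|y\|$ is not known to be bounded.

By coprimeness, $v_\infty=k(\alpha_0,\beta_0)$ with $k\in\mathcal A$. Hermite interpolation gives $k=zk'+hk''$, where $k'$ is a polynomial with $\deg k'<\deg h$ and $k''\in\mathcal A$. Since $k'(\alpha_0,\beta_0)\in\mathcal K$, relation \eqref{normal} allows us to subtract $zk'(\alpha_0,\beta_0)+k''(\alpha,\beta)$ from $v_s$. So we may assume $v_s\to0$.

Put $D(a,b)=aB+bA$, so that $D(\alpha,\beta)\to hD_0$. The operator
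$$\mathcal K\times\mathcal A\to\mathcal A,\qquad(v',k)\mapsto zD(v')+khD_0,$$
is onto. Indeed, $G=\gcd(A,B)$ is invertible in $\mathcal A$, and $hD_0\in D(\mathcal K)$. By (S), $D(\mathcal K)$ contains $G$ times every polynomial of degree at most $\deg(hD_0/G)$. This suffices for Hermite interpolation at the zeros of $hD_0$ in the annulus.

By the open mapping theorem, the operator remains onto, with uniformly bounded preimages, when $hD_0$ is replaced by $D(\alpha,\beta)$ and $s$ is large. Hence there are $v'_s\to0$ in $\mathcal K$ and $k_s\to0$ in $\mathcal A$ with $D(v_s-zv'_s-k_s(\alpha,\beta))=0$. Since $B$ is invertible in $\mathcal A$,
$$v_s=zv'_s+k_s(\alpha,\beta)+l_s(A,-B),\qquad l_s\to0 .$$
Now \eqref{normal} and \eqref{rw} prove \eqref{star}.

\emph{Step 3: the stationary limit.} Since $\alpha_0,\beta_0$ are coprime and $B\alpha_0=D_0-A\beta_0$, there are polynomials $C_1,C_2$ with $C_1\beta_0+C_2D_0=B$. Put
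$$f=\beta_0w-D_0r,\qquad\chi=B^{-1}(C_1r+C_2w).$$
The images under $\pi$ of the pairs representing $r,w,f,\chi$ tend to $\beta_0,D_0,0,1$, respectively. Let $n_0=\max\{p+\deg\beta_0,\,q+\deg\alpha_0\}$, so that $n_0\ge\deg D_0$. By (S), $\pi(\mathcal K)$ contains all polynomials of degree less than $n_0$. Thus \eqref{normal} and \eqref{star} give
$$\langle r,z^jf\rangle\to0\quad(j\in\mathbb Z),\qquad\langle r,z^j\chi\rangle\to0\quad(1\le j\le n_0).$$

Pass to a subsequence on which all auto- and cross-correlations of $r$ and $w$ converge. Their limits are the correlations of two vectors, again denoted $r$ and $w$, in a Hilbert space on which $z$ is unitary. There the relations above hold exactly. Let $\bar w$ and $\bar\chi$ be the projections of $w$ and $\chi$ on the orthogonal complement of $\{z^jf:j\in\mathbb Z\}$. This projection commutes with $z$ and fixes $r$. Hence $\beta_0\bar w=D_0r$, and consequently
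$$r=\beta_0\bar\chi,\qquad\bar w=D_0\bar\chi,\qquad\beta_0\bar\chi\perp z^j\bar\chi\quad(1\le j\le n_0).$$

So $\beta_0$ is the prediction error polynomial of order $n_0$ of the stationary sequence $\{z^j\bar\chi\}$, and its error variance is $\|r\|^2\ge1$. A prediction error polynomial with positive error variance is stable, and its autoregressive model reproduces the covariances up to lag $n_0$ (the Bernstein--Szeg\H{o} theorem, \cite[Section 1.7]{S}). Therefore
$$1+\mathcal P(d)\ge\|\bar w\|^2=\|r\|^2\Big\|\frac{D_0}{\beta_0}\Big\|_2^2\ge1+\Big\|P_\theta-B\frac{\alpha_0/z}{\beta_0}\Big\|_2^2\ge1+\kappa .$$
This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
On $\{\mathcal P(d)<\kappa\}$, Lemma \ref{cost} gives $\varliminf\lambda_{\min}(R_t)/t>0$. Since $|\tilde\theta_t|_{R_t}^2=O(t)$ by \eqref{energy}, statement (i) follows. Statement (ii) then follows from Lemma \ref{basic}(ii) and \eqref{wpower}.
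\end{proof}

\section{Proof of Theorem \ref{t2}}
Let $q\ge1$ and $\sigma=1$. The disturbance will slowly make the plant imitate an almost unidentifiable one, and will then apply five impulses.

Let $\mathcal S=\{\vartheta:Q_\vartheta\text{ is stable}\}$. For $\vartheta\in\mathcal S$, let $\Gamma(\vartheta)$ be the solution of
\begin{equation}\label{lyap}
\Gamma=M_\vartheta\Gamma M_\vartheta^T+e_1e_1^T .
\end{equation}
It is the stationary covariance of the regressor when $y=\epsilon$ and $u=-(P_\vartheta/Q_\vartheta)y$. Thus $v^T\Gamma(\vartheta)v=\|\alpha-z\beta P_\vartheta/Q_\vartheta\|_2^2$ for $v=(\alpha,\beta)$, and
$$J(\vartheta)\triangleq(\vartheta-\theta)^T\Gamma(\vartheta)(\vartheta-\theta)=\|P_\theta-BP_\vartheta/Q_\vartheta\|_2^2 .$$
Call a rational function \emph{reduced} if it can be written as a quotient $P/Q$ admitted in \eqref{kappa}. Then $\Gamma(\vartheta)$ is singular exactly when $P_\vartheta/Q_\vartheta$ is reduced. When $\Gamma(\vartheta)>0$, put $\omega(\vartheta)=|\Gamma(\vartheta)^{-1/2}e_{p+1}|$.

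The next lemma rests on the absence of false local minima of $J$, a property akin to the uniqueness theorem of \cite{AS}.

\begin{lem}\label{path}
There is a bounded sequence $\vartheta^k\in\mathcal S$ with $\Gamma(\vartheta^k)>0$ and $\omega(\vartheta^k)\to\infty$, such that\\
(i) if $\kappa=0$, then $\vartheta^k\to\theta$;\\
(ii) if $\kappa>0$, then each $\vartheta^k$ is joined to $\theta$ by a path in $\mathcal S$ on which $J<\kappa$ and $\Gamma>0$.
\end{lem}

\begin{proof}
Consider pairs $(P,Q)$ of bounded degrees, with $Q$ stable, $Q(0)=1$ and bounded cost $\|P_\theta-BP/Q\|_2^2$. Their coefficients are bounded. By Fatou's lemma, the cost of a limit pair is at most the lower limit of the costs. In particular, any zero of the limit denominator on the unit circle cancels. It follows that the infimum in \eqref{kappa} is attained, say at $P^\dagger/Q^\dagger$ with $Q^\dagger(0)=1$. It also follows that $\{\vartheta\in\mathcal S:J\le\kappa'\}$ is compact for $\kappa'<\kappa$, because a cancellation produces a reduced function.

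Put $v^\dagger=(zP^\dagger,Q^\dagger)$. Since $e_{p+1}^Tv^\dagger=1$, we have $\omega^2\ge1/(v^{\dagger T}\Gamma v^\dagger)$. So $\omega(\vartheta^k)\to\infty$ whenever $\Gamma(\vartheta^k)>0$ and $\vartheta^k$ tends to a point $\vartheta\in\mathcal S$ with $P_\vartheta/Q_\vartheta=P^\dagger/Q^\dagger$. This proves (i), since the points with $\Gamma>0$ are dense in $\mathcal S$.

Let $\kappa>0$. The open set $\Omega=\{\vartheta\in\mathcal S:J<\kappa\}$ contains $\theta$, and $\Gamma>0$ on it. Suppose that $\vartheta\in\Omega$ is a critical point of $J$. Write $P=P_\vartheta$ and $Q=Q_\vartheta$, and put
$$\mathcal H=\{k/Q:\deg k<n\},\qquad E=P_\theta-BP/Q\in\mathcal H .$$
The derivative of $J$ in the direction $(\alpha,\beta)$ is $-2\langle E,B(\alpha Q-z\beta P)/Q^2\rangle$, the inner product being that of $H^2$. Since $\Gamma>0$, the polynomial $\alpha Q-z\beta P$ ranges over all polynomials of degree less than $n$. Hence $\mathcal T^*E\perp\mathcal H$, where $\mathcal T$ is multiplication by $B/Q$ on $H^2$.

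The space $\mathcal H$ is invariant under $F\mapsto(F-F(0))/z$, and therefore under $\mathcal T^*$. So $\mathcal T^*E=0$. As $\mathcal T$ is invertible, $J(\vartheta)=0$, and thus $\vartheta=\theta$. By compactness, every component of $\Omega$ contains a local minimum of $J$. Therefore $\Omega$ is connected, and being open, it is path connected.

Finally, the functions $B/(Q^\dagger(1-\zeta z))$, $-1<\zeta<1$, span a dense subspace of $H^2$. One of them is not orthogonal to the nonzero function $P_\theta-BP^\dagger/Q^\dagger$. For this $\zeta$ and small $\tau$ of the appropriate sign, the pair
$$P_\vartheta=(1-\zeta z)P^\dagger+\tau,\qquad Q_\vartheta=(1-\zeta z)Q^\dagger$$
defines a point of $\Omega$. Letting $\tau\to0$ proves (ii).
\end{proof}

\begin{lem}\label{kick}
Start the loop without noise from $\phi_0=0$, $\theta_0=\vartheta^k$ and $R_0=\Gamma(\vartheta^k)$. There are disturbance values $d_1^\circ,\dots,d_5^\circ$ that tend to $0$ as $k\to\infty$ and for which, with $d_6^\circ=0$, we have $|y_6|\to\infty$.
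\end{lem}

\begin{proof}
We prescribe $y_1,\dots,y_5$ and recover the disturbance from \eqref{model}. Write $\vartheta,\Gamma,\omega$ for $\vartheta^k,\Gamma(\vartheta^k),\omega(\vartheta^k)$, and set
\begin{gather*}
\psi_j=\Gamma^{-1/2}\phi_j,\qquad\delta_j=\Gamma^{1/2}(\theta_j-\vartheta),\qquad\eta_j=u_j+\vartheta^T\phi_j=-\delta_j^T\psi_j,\\
\bar M=\Gamma^{-1/2}M_\vartheta\Gamma^{1/2},\qquad e=\omega^{-1}\Gamma^{-1/2}e_{p+1},\qquad S_j=I+\sum_{i<j}\psi_i\psi_i^T .
\end{gather*}
By \eqref{lyap}, $\|\bar M\|\le1$ and $\Gamma e_1=e_1$. So $e_1^T\psi_j=y_j$, $|e|=1$, and
$$\psi_{j+1}=\bar M\psi_j+y_{j+1}e_1+\omega\eta_je,\qquad\delta_{j+1}=\delta_j+y_{j+1}S_{j+1}^{-1}\psi_j .$$

Put $\tau=\omega^{-1/3}$, and take $y_1=y_2=\tau$ and $y_3=b\tau$ with $|b|\le3$. Then $\eta_0=\eta_1=0$, and
$$\delta_2=\frac{\tau^2e_1}{1+\tau^2},\quad\eta_2=-\frac{\tau^3}{1+\tau^2},\quad\psi_3=-e+O(\tau),\quad\delta_3=O(\tau^2),\quad\eta_3=O(\tau^2).$$
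The number $h=\omega\eta_3$ is a quadratic polynomial in $b$, with leading coefficient $-\omega\tau^2e_1^TS_3^{-1}\psi_2\to-1$. For large $k$, one of $b=0,3,-3$ therefore gives $4\le|h|=O(\tau^{-1})$.

Take $y_4=\tau^{1/2}/|h|$. This is at least a constant times $\tau^{3/2}$, so
$$\delta_4=-y_4\big(e/2+o(1)\big),\qquad|\psi_4-he|\le2 .$$
Hence $|\eta_4|\asymp y_4|h|=\tau^{1/2}$. Take $y_5=0$. Then $\delta_5=\delta_4$ and $\psi_5=\omega\eta_4(e+o(1))$, so
$$|\eta_5|\asymp y_4\tau^{-5/2}\to\infty .$$
Since $\vartheta$ is bounded, $u_0,\dots,u_4$ and $\phi_0,\dots,\phi_5$ tend to $0$, whereas $|u_5|\to\infty$. The lemma follows from \eqref{model}.
\end{proof}

We shall use the following theorem of Guo and Chen \cite[Theorem 1]{GC}; see also \cite[Theorem 4.1]{G}. If $d=0$ and Assumptions \ref{a1} and \ref{a2} hold, then for all initial values, almost surely,
\begin{equation}\label{gc}
\sum_{i\le t}|\phi_i|^2=O(t),\qquad X_t\triangleq\sum_{i=1}^t(y_i-\epsilon_i)^2=o(t).
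\end{equation}
By conditioning, \eqref{gc} also holds if $d_{t+1}=(\vartheta-\theta)^T\phi_t$ from a fixed time on, with $\vartheta\in\mathcal S$. The plant is then simply the one with parameter $\vartheta$.

\begin{lem}\label{round}
Let $d$ be causal and zero after some deterministic time, and let $0<\varepsilon<1$. There are arbitrarily large $T$, a time $T'>T$, and a causal modification of $d$ on $(T,T']$ such that, with probability at least $1-\varepsilon$,
$$\sum_{i=1}^td_i^2\le(\kappa+\varepsilon)t\ \text{ for all }t\ge T,\qquad\sum_{i\le t}|\phi_i|^2\ge t/\varepsilon\ \text{ for some }t\in[T,T'].$$
\end{lem}

\begin{proof}
Fix $\vartheta=\vartheta^k$ such that Lemma \ref{kick} gives $\sum_j(d_j^\circ)^2\le\varepsilon/4$ and $y_6^2\ge2/\varepsilon$. If $\kappa=0$, require also $|\vartheta-\theta|\le\varepsilon/2$. Suppose that, for deterministic times $t\to\infty$,
\begin{equation}\label{ready}
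(\phi_t/\sqrt t,\ \theta_t,\ R_t/t)\to(0,\vartheta,\Gamma(\vartheta))\quad\text{in probability}.
\end{equation}
The closed-loop recursion is continuous. It is also unchanged when the signals are divided by $\sqrt t$ and $R$ by $t$. So the impulses $d_{t+j}=\sqrt t\,d_j^\circ$, $1\le j\le6$, which have energy at most $\varepsilon t/4$, give $y_{t+6}^2\ge(t+6)/\varepsilon$ with probability tending to one. It remains to reach \eqref{ready} within the energy budget.

We need three estimates. Let $\vartheta'$ range over a compact subset of $\mathcal S$, and put
$$G_t(\vartheta')=\sum_{i<t}\big(d_{i+1}-(\vartheta'-\theta)^T\phi_i\big)^2,\qquad N_t=\Big|\sum_{i<t}\phi_i\epsilon_{i+1}\Big|_{R_t^{-1}}^2 .$$
Let $\phi'_{i+1}=M_{\vartheta'}\phi'_i+\epsilon_{i+1}e_1$ with $\phi'_0=0$. The powers of $M_{\vartheta'}$ decay geometrically, uniformly in $\vartheta'$. Hence $t^{-1}\sum_{i<t}\phi'_i\phi_i'^T\to\Gamma(\vartheta')$ and $\phi'_t/\sqrt t\to0$, uniformly and almost surely. The difference $\phi-\phi'$ is driven through $M_{\vartheta'}$ by $y_{i+1}-\epsilon_{i+1}$ and by
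$$u_i+\vartheta'^T\phi_i=(y_{i+1}-\epsilon_{i+1})-\big(d_{i+1}-(\vartheta'-\theta)^T\phi_i\big).$$
This and the normal equations give, with a deterministic $K$,
\begin{align}
\sum_{i\le t}|\phi_i-\phi'_i|^2&\le K(1+X_t+G_t(\vartheta')),\label{c1}\\
\lambda_{\min}(R_t)|\theta_t-\vartheta'|^2&\le K(1+N_t+G_t(\vartheta')).\label{c2}
\end{align}
Next, $\mathbb E[N_{t+1}\mid\F_t]\le N_t+\log(1+\ell_t)$, and $R_{t+1}$ is $\F_t$-measurable. Stop at the first $t$ with $\tr R_{t+1}>T^3$. The process $N_t+3n\log T-\log\det R_t$ is then a nonnegative supermartingale. Uniformly over causal disturbances, its maximal inequality gives
\begin{equation}\label{c3}
\mathbb P\big(N_t\ge\sqrt T\text{ for some }t\text{ with }\tr R_t\le T^3\big)=O(T^{-1/2}\log T).
\end{equation}

\emph{The case $\kappa>0$.} Let $\gamma:[0,1]\to\mathcal S$ be the path of Lemma \ref{path} from $\theta$ to $\vartheta$. Put $\vartheta_t=\theta$ for $t\le T$ and $\vartheta_t=\gamma(\log_Tt-1)$ for $T\le t\le T^2$. Set
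$$d_{t+1}=(\vartheta_t-\theta)^T\phi_t,\qquad T\le t<T^2 .$$
The estimates below are in probability as $T\to\infty$, uniformly over the indicated $t\in[T,T^2]$. Up to time $T$ the trajectory is the original one, which satisfies \eqref{gc}.

Let $t_*$ be the first $t\in[T,T^2]$ with $X_t+G_t(\vartheta_t)>\delta t$, and put $t_*=\infty$ if there is none. The matrix $\Gamma$ is uniformly positive definite on the path. So, for a small constant $\delta$, estimate \eqref{c1} gives
$$\sum_{i\le t}|\phi_i|^2=O(t),\qquad t/\lambda_{\min}(R_t)=O(1)\qquad(t<t_*).$$
We have $|\vartheta_i-\vartheta_t|=o(1)$ for $t/\log T\le i\le t$. Splitting the sum at $t/\log T$, we obtain
$$G_t(\vartheta_t)\le O(1)+2\sum_{i<t}|\vartheta_i-\vartheta_t|^2|\phi_i|^2=o(t)\qquad(t\le t_*).$$
By \eqref{c2} and \eqref{c3}, $\theta_t-\vartheta_t=o(1)$ for $t<t_*$. Since $y_{t+1}-\epsilon_{t+1}=(\vartheta_t-\theta_t)^T\phi_t$, it follows that $X_t=o(t)$ for $t\le t_*$. Thus $t_*=\infty$ with probability tending to one.

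Now \eqref{c1} gives \eqref{ready} at $t=T^2$. It also gives $R_t/t=\Gamma(\vartheta_t)+o(1)$, and hence
$$\sum_{i=1}^td_i^2=(J(\vartheta_t)+o(1))t\le(\kappa+o(1))t,\qquad T\le t\le T^2 .$$
For large $T$, the impulses applied after time $T^2$ complete the construction.

\emph{The case $\kappa=0$.} Fix $T$ so large that the energy of the original disturbance is at most $\varepsilon T/4$ with probability at least $1-\varepsilon/2$. From time $T$ on, use $d_{t+1}=(\vartheta-\theta)^T\phi_t$. Then $G_t(\vartheta)=O(1)$, and $X_t=o(t)$ by \eqref{gc}. So \eqref{c1}--\eqref{c3} give \eqref{ready}. Apply the impulses at a deterministic time so late that they succeed with probability at least $1-\varepsilon/2$, and put $d=0$ afterwards.

If $\sum_{i\le t}|\phi_i|^2\ge t/\varepsilon$ already occurs at some $t\ge T$ before the impulses, put $d=0$ from time $t+1$ instead. With this rule, the feedback part of the disturbance has energy at most $|\vartheta-\theta|^2t/\varepsilon\le\varepsilon t/4$ up to each time $t\ge T$. Both requirements of the lemma are met.
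\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
As in \cite{XL}, we concatenate bursts of increasing size. Start from $d=0$ and apply Lemma \ref{round} repeatedly, with $\varepsilon=2^{-k}$ and times $T_k<T'_k<T_{k+1}$. The resulting causal disturbance agrees with the $k$th modification up to time $T_{k+1}$. By the Borel--Cantelli lemma, almost surely,
$$\mathcal P(d)\le\kappa,\qquad\varlimsup_{t\to\infty}\frac1t\sum_{i\le t}|\phi_i|^2=\infty .$$
Statement (i) follows from Lemma \ref{basic}(ii), and statement (ii) from \eqref{wpower} and \eqref{mp}.
\end{proof}

\end{document}
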